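\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Carrier and DOA Recovery of Quadratically Many Random Sources with an L-Shaped Array}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CaSCADE receiver of Stein, Yair, Cohen and Eldar finds the carriers and directions of arrival (DOAs) of up to $N-1$ uncorrelated transmissions with an L-shaped array of $2N-1$ low rate sensors. We ask how far this number can be raised using the zero-lag correlations of the same array. If every scene must be recovered, it cannot be raised. For almost every scene and exact correlations, the limit is $\frac23N^2-O(N)$. Our main result is that the constant $\frac23$ can be approached with noisy data and in near-linear time. Let the sources be drawn independently, with a mean density below $\frac23$ per resolution cell everywhere, and with powers that have a bounded density on $[0,1]$. For every $\eta>0$ and all large $N$, an algorithm with $O(N^2\log N)$ operations then locates all but an expected fraction $\eta$ of them to within $\eta$ cells. It tolerates arbitrary correlation errors of a small constant relative size and needs no minimum separation. The constants depend on $\eta$ and on the source distribution, and are not explicit. The proof rests on a uniqueness theorem for Poisson processes observed through a band-limiting filter.
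\end{abstract}

\section{Introduction}

A receiver that monitors a wide spectrum often needs both the carrier frequency and the direction of arrival (DOA) of each transmission. The CaSCADE system \cite{cascade} obtains them from sub-Nyquist samples. It has two orthogonal uniform linear arrays of $N$ sensors that share a corner, and each sensor implements one channel of the modulated wideband converter \cite{mwc}. Its joint ESPRIT algorithm recovers $M\le N-1$ uncorrelated transmissions from the correlations between the two arms. These correlations comprise $2N^2-1$ real numbers, whereas a source has three parameters. Counting alone therefore leaves room for about $\frac23N^2$ sources.

That correlations can resolve more sources than sensors is well known \cite{pal}. For the L-shaped array, they form an $N\times N$ two-dimensional harmonic retrieval problem. With exact data, about $N^2/4$ generic harmonics are identifiable by \cite{jiang}, and the algebraic method of \cite{liu} recovers about $0.34N^2$. The latter is the largest count that we know of for a polynomial time method. The theory of secant varieties of surfaces \cite{cc} addresses generic uniqueness up to the parameter count, but gives neither an efficient algorithm nor a noise tolerance that is uniform in $N$.

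Recovery guarantees in super-resolution usually assume a minimum separation \cite{cfg,cm}; see \cite{db} for recent min-max error bounds. Independent sources at a constant density per resolution cell violate every fixed separation. In compressed sensing, the counting limit is expressed by the information dimension \cite{wv}, and it is attained efficiently with specially designed random matrices \cite{djm}. In our problem the measurements are fixed by the array and the sources do not lie on a grid.

In this work, we first settle the case of exact correlations to leading order. The bound $M\le N-1$ is optimal in the worst case, while the limit for almost every scene is $\frac23N^2-O(N)$. The proof is a short application of two classical ideas, Terracini's tangent space argument \cite{cc} and flat extensions \cite{cf}.

Next, we turn to our main result. We consider independent sources with random powers whose mean density is below $\frac23$ per resolution cell. We show that all but an arbitrarily small fraction of them can be recovered, at a relative noise level independent of $N$, in $O(N^2\log N)$ operations. Thus, for recovery of most sources of a random scene, neither noise nor computation forces a constant smaller than the one at which exact identifiability ends. The guarantee is asymptotic, and the algorithm is not practical as it stands.

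The key step is to prove that a Poisson process of intensity below $\frac23$ is the unique sparsest stationary explanation of its filtered image. We use a dimension count in the spirit of Landau \cite{landau}, carried out by mass transport \cite{al}, and an entropy count in the spirit of \cite{wv}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:exact} treats exact correlations. Section~\ref{sec:noisy} presents the algorithm, the uniqueness theorem and the recovery guarantee.

\section{Problem Formulation}
\label{sec:model}

\subsection{Signal Model}

We adopt the narrowband model of \cite{cascade}. Transmission $i$ has carrier $f_i\ne0$, DOA $|\theta_i|<90^\circ$ and electronic angles $\alpha_i=f_i\cos\theta_i$ and $\beta_i=f_i\sin\theta_i$. With sensor spacing $d$ and propagation speed $c$, the samples on the two arms are
\begin{align*}
x_m[t]&=\sum_{i=1}^Mw_i[t]\,e^{j2\pi md\alpha_i/c},\\
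z_n[t]&=\sum_{i=1}^Mw_i[t]\,e^{j2\pi nd\beta_i/c},
\end{align*}
for $0\le m,n\le N-1$. The baseband sequences $w_i$ are uncorrelated, with powers $p_i>0$. Set $u_i=(Nd/c)(\alpha_i,-\beta_i)$. The cross-correlation matrix $\mathbf R$ has entries
\begin{equation}
R[k]=\E[x_m\bar z_n]=\sum_{i=1}^Mp_i\,e^{j2\pi k\cdot u_i/N},\quad k=(m,n).
\label{eq:R}
\end{equation}
The correlations within each arm are entries of $\mathbf R$ or their conjugates. Hence $\mathbf R$ contains the whole zero-lag covariance of the array.

We call $u_i$ the position of source $i$ and view it in the torus $(\RR/N\ZZ)^2$. It determines $(f_i,\theta_i)$ whenever $|\alpha_i|,|\beta_i|<c/(2d)$, and in particular under the condition $d<c/f_{\text{Nyq}}$ of \cite{cascade}. A \emph{resolution cell}, or cell, is a half-open unit square with integer corners.

\begin{definition}
A scene is a measure $\mu=\sum_{i=1}^Mp_i\delta_{u_i}$ with distinct positions and positive powers. It is identifiable if no other scene with at most $M$ sources has the same $\mathbf R$.
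\end{definition}

\subsection{Random Scenes and Recovery Criterion}

\begin{definition}
\label{def:random}
Fix a probability density $q$ on $(\RR/\ZZ)^2$ and a bounded probability density $\pi_0$ on $[0,1]$. In a random scene, each $u_i/N$ has density $q$, each $p_i$ has density $\pi_0$, and all these variables are independent.
\end{definition}

If $M/N^2\to\gamma$, then $\gamma q$ is the mean number of sources per cell. The carriers are almost surely distinct, so the bands are disjoint when they are narrow enough. We shall use only (\ref{eq:R}).

\begin{definition}
Given a scene and an estimate, pair true and estimated sources one to one, allowing only pairs whose positions and powers both differ by at most $\eta$. The error $\mathrm{Err}_\eta$ is the least possible number of unpaired sources, true and estimated together.
\end{definition}

\section{Recovery from Exact Correlations}
\label{sec:exact}

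The following theorem shows that any improvement of \cite{cascade} from $\mathbf R$ must exclude some scenes, and how much is gained by excluding a null set.

\begin{thm}
\label{thm:exact}
Let $N\ge3$.
\begin{itemize}
\item[(a)] Some scene with $N$ sources, having distinct carriers, DOAs and electronic angles, is not identifiable.
\item[(b)] If $3M\le2(N-2)^2$, then almost every scene with $M$ sources is identifiable.
\item[(c)] If $3M>2N^2-1$, then almost no scene with $M$ sources is identifiable.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(a) Take $2N$ positions $(t_i,\kappa-t_i)$, with $\kappa\ne0$, on a short segment along which the carrier and the DOA are strictly monotone. Then $\mathbf R$ depends on the powers only through $\sum_ip_ie^{j2\pi\ell t_i/N}$ for $|\ell|\le N-1$. These amount to $2N-1$ real linear forms, so they have a real null vector $b\neq0$. Since $\sum_ib_i=0$, both signs occur in $b$.

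If fewer than $N$ entries were negative, then $\prod_{b_i<0}\sin^2(\pi(t-t_i)/N)$ would be a trigonometric polynomial of degree at most $N-1$ with a positive sum against $b$. This is impossible, and the same holds for $-b$. The positive and negative parts of $b$ are thus two scenes with $N$ sources and equal correlations.

(b) Write $X=e^{j2\pi u^{(1)}/N}$ and $Y=e^{j2\pi u^{(2)}/N}$ for $u=(u^{(1)},u^{(2)})$. For $s=0,1,2$, let $V_s$ be the span of the monomials $X^mY^n$ with
\[
(m,n)\in\{0,\dots,N-1-s\}^2\cup\{1-N,\dots,-s\}^2.
\]
Knowing $\mathbf R$ is the same as knowing $\int g\dd\mu$ for all $g\in V_0$. Multiplication by $1$, $X$ or $Y$ maps $V_{s+1}$ into $V_s$.

Call the value and gradient of a function at a point its \emph{jet}. Since $\dim V_2=2(N-2)^2>3(M-1)$, some nonzero $g\in V_2$ has zero jets at any $M-1$ given positions. At almost every remaining position $g$ does not vanish, and there $g$, $Xg$ and $Yg$ have independent jets. Therefore, for almost every set $\Lambda$ of $M$ positions, $V_1$ realizes arbitrary jets on $\Lambda$.

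Suppose that the scenes that are not identifiable have positive measure. They form a semialgebraic set in the variables $X(u_i),Y(u_i),p_i$. By semialgebraic choice \cite{bcr}, on some open set of scenes there is a competing scene, with a fixed number $M'\le M$ of sources, that depends smoothly on the true one. Denote its positions by $\Lambda'$, and take $\Lambda$ as in the previous paragraph.

Differentiate the equality of the two correlation matrices. This shows that, on $V_0$, the $3M$ independent jet functionals at $\Lambda$ lie in the span of the $3M'$ jet functionals at $\Lambda'$. The two spans therefore coincide.

Let $\mathcal A$ be the algebra of jets on $\Lambda\cup\Lambda'$. The image $E$ of $V_0$ in $\mathcal A$ has dimension $3M$. The image of $V_1$ has dimension at least $3M$, so it is also $E$. Consequently $E$ contains $1$ and is invariant under multiplication by $X$ and $Y$. These generate $\mathcal A$, so $E=\mathcal A$ and $|\Lambda\cup\Lambda'|=M$. Thus $\Lambda'\subset\Lambda$, and independence of the functionals forces equal powers, a contradiction.

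(c) The map from the $3M$ parameters to $\mathbf R$ is real analytic with values in $\RR^{2N^2-1}$. It has constant rank on an open set of full measure, where its fibers have positive dimension.
\end{IEEEproof}

\section{Recovery from Noisy Correlations}
\label{sec:noisy}

\subsection{Reconstruction Method}

Let
\[
\Omega=(0,1)^2\cup(-1,0)^2,
\]
which has area $2$. Fix a smooth function $\chi:\RR^2\to[0,1]$ that is positive exactly on $(0,1)^2$. Let $\psi$ be the real, even Schwartz function with Fourier transform $\chi(k)+\chi(-k)$. From an estimate $\hat{\mathbf R}$ we form the image
\begin{equation}
y(u)=\frac{2}{N^2}\,\mathrm{Re}\sum_k\chi(k/N)\,\hat R[k]\,e^{-j2\pi k\cdot u/N}
\label{eq:image}
\end{equation}
on the grid $G=\frac13\ZZ^2$. If $\hat{\mathbf R}=\mathbf R$, then Poisson summation gives $y=\psi*\mu$, where $\mu$ is extended periodically to the plane.

Algorithm~\ref{alg} looks for a sparse explanation of this image one block at a time. Step 1 is an FFT of size $3N\times3N$, and each block has $(w+1)^{w^4}$ candidates. For fixed $w$, the cost is therefore $O(N^2\log N)$ arithmetic operations.

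\begin{algorithm}
\caption{Blockwise Sparse Fit}
\label{alg}
\textbf{Input:}
\begin{itemize}
\item $\hat{\mathbf R}$ and an integer block size $w$
\end{itemize}
\textbf{Output:}
\begin{itemize}
\item $\hat\mu$ - estimated positions and powers
\end{itemize}
\textbf{Algorithm:}
\begin{enumerate}
\item Compute $y$ on $G\cap[0,N)^2$ from (\ref{eq:image}).
\item Tile $[0,w\lfloor N/w\rfloor)^2$ by blocks $D$ of side $w$.
\item For each $D$, search over the measures $\nu$ on $D\cap\frac1w\ZZ^2$ with masses in $\{0,\frac1w,\dots,1\}$. Let $\nu_D$ minimize
\[
J_D(\nu)=\#\nu+\sqrt w\sum_{u\in G\cap D}|y(u)-\psi*\nu(u)|,
\]
where $\#\nu$ is the number of nonzero masses.
\item Return $\hat\mu=\sum_D\nu_D$.
\end{enumerate}
\end{algorithm}

Theorem~\ref{thm:exact} cannot be applied to a block, since it does not quantify the effect of leakage from the other blocks. We instead prove a uniqueness theorem in the whole plane and pass to the limit.

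\subsection{Interpolation on a Poisson Set}

A \emph{test function} is a Schwartz function whose Fourier transform has compact support in $\Omega$. The next lemma is the source of the constant $\frac23$. It holds for all points $z$ at once, so $z$ may depend on the Poisson set.

\begin{lem}
\label{lem:interp}
Let $\Lambda\subset\RR^2$ be a Poisson process of intensity $\rho<\frac23$. Almost surely, for every $z\in\RR^2$, there is a test function with any prescribed jet at $z$ and zero jets on $\Lambda\setminus\{z\}$.
\end{lem}

\begin{IEEEproof}
Choose a compact $K\subset\Omega$ with area $|K|>3\rho$, and let $\mathcal H$ be the space of $L^2$ functions with spectrum in $K$. Evaluation at $z$ is represented by a vector $k_z\in\mathcal H$ with $\|k_z\|^2=|K|$. Let $T_s$ be the closed span of the vectors that represent the jets at the points $x\in\Lambda$ with $|x|\ge s$. Put $T_\infty=\bigcap_sT_s$, and let $P_s$ be the orthogonal projection onto $T_s$.

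We first show that
\begin{equation}
\E\|P_0k_0\|^2\le3\rho.
\label{eq:trace}
\end{equation}
Let $n_x$ be the number of points of $\Lambda$ within distance $2$ of $x$, and define $S:\mathcal H\to\ell^2(\Lambda;\mathbb C^3)$ by
\[
(Sg)_x=n_x^{-1/2}\big(g(x),\nabla g(x)\big).
\]
The weights $1/n_x$ sum to at most one in each cell. For $g\in\mathcal H$, the sum over cells of $\sup(|g|^2+|\nabla g|^2)$ is at most a constant times $\|g\|^2$, by the Plancherel--P\'olya inequality. Hence $S$ is bounded. Its kernel is $T_0^\perp$, so the partial isometry $U$ in its polar decomposition satisfies $U^*U=P_0$.

Set $m(z,x)=|(Uk_z)_x|^2$. If $e_{x,1},e_{x,2},e_{x,3}$ are the coordinate vectors at $x$, then
\begin{gather*}
\sum_{x\in\Lambda}m(z,x)=\|P_0k_z\|^2,\\
\int m(z,x)\dd z=\sum_{i=1}^3\|U^*e_{x,i}\|^2\le3.
\end{gather*}
The function $m$ is unchanged when $z$, $x$ and $\Lambda$ are translated together. By stationarity, its expected total over the pairs with $z$ in a given cell equals its expected total over the pairs with $x$ in that cell. This gives (\ref{eq:trace}).

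Now consider $\|P_\infty k_z\|^2=\lim_s\|P_sk_z\|^2$. It is measurable with respect to $\Lambda$ outside any disc. By Kolmogorov's zero-one law it is almost surely a constant. Since $T_\infty$ does not depend on the center of the discs, this constant is the same for all $z$, and by (\ref{eq:trace}) it is at most $3\rho$. By continuity in $z$, almost surely
\[
\|P_\infty k_z\|^2\le3\rho<\|k_z\|^2\quad\text{for all }z.
\]

Thus, for every $z$, there is an $s$ with $g_0=k_z-P_sk_z\neq0$. We have $g_0(z)=\|g_0\|^2>0$, and $g_0$ has zero jets at all but finitely many points of $\Lambda$. Take a Schwartz function $\phi$ with $\phi(z)\neq0$ and with spectrum so close to the origin that $g_0\phi$ is a test function. Finally, multiply $g_0\phi$ by a polynomial that has zero jets at the finitely many remaining points of $\Lambda\setminus\{z\}$ and a suitable jet at $z$. This does not enlarge the spectrum.
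\end{IEEEproof}

\subsection{Uniqueness in the Plane}

A \emph{configuration} $\Xi$ is a locally finite multiset of pairs $(x,p)\in\RR^2\times[0,1]$. Its measure is $\mu=\sum p\,\delta_x$. Lemma~\ref{lem:interp} controls small displacements of a Poisson configuration. The next theorem also excludes distant competitors.

\begin{thm}
\label{thm:plane}
Let $\Xi,\Xi'$ be random configurations, with measures $\mu,\mu'$, whose joint law is invariant under $\ZZ^2$. If:
\begin{itemize}
\item (c1) given a random $\rho\in[0,\frac23)$, the positions $\Lambda$ of $\Xi$ form a Poisson process of intensity $\rho$, and its powers are independent with density $\pi_0$
\item (c2) the mean number of points of $\Xi'$ per cell is at most $\gamma=\E\rho$
\item (c3) almost surely, $\int g\dd\mu=\int g\dd\mu'$ for every test function $g$,
\end{itemize}
then $\Xi'=\Xi$ almost surely.
\end{thm}

The idea is to count digits. Nearly all the fine digits of $\Xi$ can be read off from those of $\Xi'$. If the two configurations differed, then a positive fraction of the fine digits of $\Xi'$ would be redundant, and too few would remain to account for the entropy of $\Xi$.

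\begin{IEEEproof}
Label the points of each configuration within each cell in an independent, uniformly random order. For $r=2^{-n}$, $n\ge1$, let $Z_r$ be the process that records, in each cell, the ordered list of the points of $\Xi$ with their three coordinates quantized to intervals of length $r$. Define $Z_r'$ likewise from $\Xi'$. The counts have finite means, so these processes have finite entropy in each cell.

We write $h$ for entropy per cell and take logarithms to base two. We use the standard inequality
\[
h(Z|Z'):=h(Z,Z')-h(Z')\le H(Z(0)\,|\,Z'),
\]
where $Z(0)$ is the entry of one cell and the conditioning is on the whole process $Z'$.

For $z\in\RR^2$, set
\begin{align*}
W(z)&=\sum_x(1+|x-z|)^{-3},\\
\|g\|_z&=\sup_u\,(1+|u-z|)^3\max_{|a|\le2}|\partial^ag(u)|,
\end{align*}
where the sum runs over the points of both configurations. Almost surely, $W$ is finite everywhere. We consider only outcomes for which this, (c3) and the conclusion of Lemma~\ref{lem:interp} hold.\footnote{The events below that assert the existence of a test function are analytic sets, and so are measurable in the completed probability space.}

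We shall compare two outcomes, marking the second by a tilde and pairing their points by labels. If paired points agree to precision $r$, then Taylor's formula gives
\begin{multline}
\tilde pg(\tilde x)-pg(x)=(\tilde p-p)g(x)+p\nabla g(x)\cdot(\tilde x-x)\\
+O\big(r^2\|g\|_z(1+|x-z|)^{-3}\big).
\label{eq:taylor}
\end{multline}
If their positions agree to precision $r^2$, then the gradient term can be absorbed in the remainder. If their powers do, then so can the first term. Also, by (c3),
\begin{equation}
\int g\dd(\tilde\mu-\mu)=\int g\dd(\tilde\mu'-\mu').
\label{eq:two}
\end{equation}

\emph{Step 1: the digits of $\Xi$.} Call $(x,p)\in\Xi$ $A$-good if $p\ge1/A$, $W(x)\le A$, and each of the three unit jets at $x$ is realized by a test function $g$ with $\|g\|_x\le A$ and zero jets on $\Lambda\setminus\{x\}$. By Lemma~\ref{lem:interp}, every point is $A$-good for large $A$. The mean number $\varepsilon(A)$ of points per cell that are not $A$-good therefore tends to zero.

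Take two outcomes with the same $Z_r$ and $Z'_{r^2}$, and a point $(x,p)$ that is $A$-good in the first. Apply (\ref{eq:two}) to its three test functions. The right side is $O_A(r^2)$. On the left side, all the linear terms in (\ref{eq:taylor}) vanish except those at $x$. Hence
\[
|\tilde p-p|+|\tilde x-x|=O_A(r^2).
\]
So, given $Z_r$, $Z'_{r^2}$ and the labels of the good points in a cell, each good point has $O_A(1)$ possible quantizations at precision $r^2$. These labels cost one bit per point, and every other point costs at most $3\log(1/r)$ further bits. Thus
\begin{equation}
h(Z_{r^2}|Z_r,Z'_{r^2})\le3\varepsilon(A)\log(1/r)+O_A(1).
\label{eq:step1}
\end{equation}

\emph{Step 2: redundant digits of $\Xi'$.} Suppose that, with positive probability, $\Xi'$ has a point whose position is not in $\Lambda$. Call a point of $\Xi'$ at $z$ $A'$-exposed if $W(z)\le A'$ and there is a test function $g_z$ with zero jets on $\Lambda$, $g_z(z)=1$ and $\|g_z\|_z\le A'$. By Lemma~\ref{lem:interp}, we can fix $A'$ so that the exposed points have a positive mean number per cell.

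Give the exposed points independent uniform marks, and select a point if its mark is the smallest within distance $L$. The selected set $F$ is stationary and $L$-separated, with a mean number $\lambda>0$ of points per cell. For $L$ large enough,
\begin{equation}
\sum_{v\in F\setminus\{z\}}|g_z(v)|\le\tfrac12,\qquad z\in F.
\label{eq:dom}
\end{equation}
Let $Z^*$ record the labels of the selected points, and all the coordinates of $\Xi'$ to precision $r^2$ except for the powers of the selected points. By (c2),
\[
h(Z^*|Z_r,Z'_r)\le(3\gamma-\lambda)\log(1/r)+\gamma.
\]

Take two outcomes with the same $Z_r$, $Z'_r$ and $Z^*$. For $v\in F$ in the first outcome, let $\Delta(v)$ be the change in its power. Apply (\ref{eq:two}) to $g_z$, for $z\in F$. The left side is $O_{A'}(r^2)$, because $g_z$ has zero jets on $\Lambda$. Expanding the right side by (\ref{eq:taylor}) yields
\[
\sum_{v\in F}\Delta(v)g_z(v)=O_{A'}(r^2),
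\]
uniformly in $z$. By (\ref{eq:dom}), $\sup|\Delta|\le\frac12\sup|\Delta|+O_{A'}(r^2)$. Since $|\Delta|\le1$, we obtain $\sup|\Delta|=O_{A'}(r^2)$. Each omitted power therefore has $O_{A'}(1)$ possible quantizations, and
\begin{equation}
h(Z'_{r^2}|Z_r,Z'_r)\le(3\gamma-\lambda)\log(1/r)+O_{A'}(1).
\label{eq:step2}
\end{equation}

\emph{Step 3: the count.} Fix $A$ with $3\varepsilon(A)\le\lambda/2$. The chain rule, (\ref{eq:step1}) and (\ref{eq:step2}) give
\[
h(Z_{r^2},Z'_{r^2})\le h(Z_r,Z'_r)+(3\gamma-\tfrac\lambda2)\log\tfrac1r+O(1).
\]
Iterating along $r=2^{-2^n}$, we find
\[
h(Z_r,Z'_r)\le(3\gamma-\tfrac\lambda2)2^n+O(n).
\]
On the other hand, given $\rho$ and the counts, the labeled points of $\Xi$ are independent with bounded densities. Hence $h(Z_r)\ge3\gamma2^n-O(1)$. This is a contradiction for large $n$.

All the positions of $\Xi'$ thus lie in $\Lambda$. Applying (c3) to the functions of Lemma~\ref{lem:interp} shows that $\mu'=\mu$. In particular, every position in $\Lambda$ carries at least one point of $\Xi'$. By (c2) it carries exactly one, and $\Xi'=\Xi$.
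\end{IEEEproof}

\subsection{Recovery Guarantee}

We can now give sufficient conditions for Algorithm~\ref{alg} to succeed. Most entries of $\mathbf R$ have magnitude of order $\sqrt M$, that is of order $N$. Condition (\ref{eq:noise}) below thus allows errors that are a fixed fraction of a typical entry. They may depend on the scene in any way.

\begin{thm}
\label{thm:main}
Consider the random scenes of Definition~\ref{def:random} as $N\to\infty$. If:
\begin{itemize}
\item (c1) $M/N^2\to\gamma>0$
\item (c2) $\gamma q<\frac23$ almost everywhere,
\end{itemize}
then for every $\eta>0$ there is a block size $w$ with the following property. For all large $N$ and every estimate satisfying
\begin{equation}
\E\|\hat{\mathbf R}-\mathbf R\|_F\le N^2/w,
\label{eq:noise}
\end{equation}
Algorithm~\ref{alg} achieves $\E\,\mathrm{Err}_\eta\le\eta M$.
\end{thm}

\begin{IEEEproof}
Otherwise there is a sequence with $w\to\infty$ and $N/w\to\infty$ along which (\ref{eq:noise}) holds and $\E\,\mathrm{Err}_\eta>\eta M$. We may assume that the mean density of sources is at most one everywhere.

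We first bound the optimal cost. By Parseval's identity and (\ref{eq:noise}),
\begin{equation}
\E\sum_{u\in G\cap[0,N)^2}|y(u)-\psi*\mu(u)|=O(N^2/w).
\label{eq:imnoise}
\end{equation}
In a block $D$, form a candidate $\nu_D^\circ$ as follows. Discard the true sources that share a grid square of side $1/w$ with another source, and round down the positions and powers of the rest. Three terms contribute to the expectation of $\sum_{u\in G\cap D}|\psi*(\mu-\nu_D^\circ)(u)|$. The discarded sources number $O(1)$ on average and contribute $O(1)$. Rounding contributes $O(w^2\cdot w^{-1})$. The sources outside $D$ contribute $O(w)$, since $\psi$ decays rapidly. Comparing $\nu_D$ with $\nu_D^\circ$ and using (\ref{eq:imnoise}), we get
\begin{equation}
\E\sum_DJ_D(\nu_D)\le M+O(N^2/\sqrt w).
\label{eq:cost}
\end{equation}

It follows that $\E\#\hat\mu\le M+o(N^2)$, and that the expected total misfit within the blocks is $O(N^2/\sqrt w)$. Extend $\hat\mu$ periodically. All but $o(N^2)$ grid points lie in a block at distance at least $\sqrt w$ from its boundary. Summed over these points, the expected contribution to $|\psi*\hat\mu|$ of the atoms in other blocks is at most
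\[
\E\#\hat\mu\cdot\sup_x\sum_{u\in G,\ |u-x|\ge\sqrt w}|\psi(u-x)|=o(N^2).
\]
Let $\zeta$ be uniform on $\{0,\dots,N-1\}^2$ and independent of everything else. We conclude that, for each $u\in G$,
\begin{equation}
\psi*(\mu-\hat\mu)(\zeta+u)\to0\quad\text{in probability}.
\label{eq:fit}
\end{equation}

Translate the true and estimated configurations by $-\zeta$. Their joint law is then invariant under $\ZZ^2$, and their mean counts per cell are bounded. Along a subsequence, they converge in law, in the vague topology, to a $\ZZ^2$-invariant pair $(\Xi,\Xi')$ \cite{kall}. Denote its measures by $\mu_\infty,\mu'_\infty$. We check the three conditions of Theorem~\ref{thm:plane}.

Let $V$ be uniform on the square $(\zeta+[0,1)^2)/N$, so that it is uniform on the unit torus. Translation is continuous in $L^1$. Hence, on any bounded window, the translated source density $(M/N^2)\,q((\zeta+\cdot)/N)$ differs from the constant $\gamma q(V)$ by $o(1)$ in expected $L^1$ norm. The Poisson limit theorem gives the first condition, with $\rho$ distributed as $\gamma q(V)$ and $\E\rho=\gamma$. The second follows from (\ref{eq:cost}) and Fatou's lemma.

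For the third, the bounded mean counts make the tails of the convolutions in (\ref{eq:fit}) uniformly small in expectation. So $\psi*(\mu_\infty-\mu'_\infty)$ vanishes on $G$ almost surely. This function has polynomial growth and spectrum in $[-1,1]^2$, which $G$ strictly oversamples. It therefore vanishes identically. Every test function is the convolution of $\psi$ with a Schwartz function, because $\chi>0$ on $(0,1)^2$. The third condition follows, and Theorem~\ref{thm:plane} gives $\Xi'=\Xi$.

Finally, let $0<\eta'\le\eta$. Call a true source \emph{found} if all other true sources are at distance greater than $2\eta'$, and some estimated source differs from it by less than $\eta'$ in both position and power. Distinct found sources have distinct partners, so
\[
\mathrm{Err}_\eta\le M+\#\hat\mu-2\,\#\{\text{found sources}\}.
\]
Being found is an open condition. In the limit $\Xi'=\Xi$, the mean number of found sources per cell is at least $\gamma(1-4\pi\eta'^2)$. By Fatou's lemma, $\limsup\E\,\mathrm{Err}_\eta/M\le8\pi\eta'^2$. For small $\eta'$ this is less than $\eta$, a contradiction.
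\end{IEEEproof}

\subsection{Comparison with CaSCADE}

If $u_i/N$ is uniform on a region of area $a$, then Theorem~\ref{thm:main} allows any $\gamma<\frac23a$. For electronic angles spread uniformly over the Nyquist disc, with $d=c/f_{\text{Nyq}}$, this is $\gamma<\pi/6\approx0.52$. If they fill a square to which $d$ is matched, it is $\gamma<\frac23$, the same constant as in Theorem~\ref{thm:exact}(c). Table~\ref{tab} collects the counts.

\begin{table}
\centering
\caption{Sources recovered from the correlations of $2N-1$ sensors.}
\label{tab}
\scriptsize
\begin{tabular}{|l|l|l|}
\hline
Result & Guarantee & Sources\\
\hline\hline
CaSCADE \cite{cascade} & exact data, distinct angles & $N-1$\\
\hline
Algebraic \cite{liu} & exact data, almost every scene & $\approx0.34N^2$\\
\hline
Theorem \ref{thm:exact} & as above, uniqueness only & $\frac23N^2-O(N)$\\
\hline
Theorem \ref{thm:main}, disc & noisy data, most sources & $(\frac\pi6-\varepsilon)N^2$\\
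\hline
Theorem \ref{thm:main}, square & noisy data, most sources & $(\frac23-\varepsilon)N^2$\\
\hline
\end{tabular}
\end{table}

Condition (\ref{eq:noise}) can be met with linearly many snapshots. Suppose that $\hat{\mathbf R}$ averages $Q$ independent circular Gaussian snapshots, with independent sensor noises of known power $\sigma^2\le M$ whose bias is removed from the corner entry. Each entry then has variance at most $(M+\sigma^2)^2/Q$, so $\E\|\hat{\mathbf R}-\mathbf R\|_F\le2MN/\sqrt Q$. Since $M\le N^2$, it suffices that $Q\ge4w^2M$.

These gains concern carriers, DOAs and powers. Unlike \cite{cascade}, we do not reconstruct the waveforms. Our proof also gives no bound on $w$ in terms of $\eta$. Last, Theorem~\ref{thm:exact}(c) rules out exact identification only. We have not shown that approximate recovery is impossible at densities above $\frac23$, and in particular we do not claim that $\pi/6$ is optimal for the disc.

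\section{Conclusion}

The count $N-1$ of CaSCADE is the best that the zero-lag correlations of its array can guarantee for every scene. For almost every scene, the same correlations determine $\frac23N^2-O(N)$ sources, and this is optimal to leading order. For independent sources with random powers, every density below $\frac23$ per resolution cell permits recovery of all but an arbitrarily small fraction of the sources, at a constant relative noise level and in near-linear time. Explicit error rates and a practical algorithm near this density remain open.

\end{document}
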